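# Covariance Estimation for Manifold-Indexed Functional Data with Fewer than Four Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Rates for estimating a covariance function from discretely observed functional data are usually derived under at least four moments. We consider a process on a compact $d$-dimensional Riemannian manifold, observed with error at $N\ge2$ independent random locations on each of $n$ subjects. The mean, the covariance and the positive design density are twice continuously differentiable. The supremum of the process and the errors have only $p\in(2,4)$ moments.

For $d\ge2$ and every $N$, we determine the minimax $L^2$ rate, up to constants if $p\ne3$ and up to a logarithmic factor if $p=3$. The rate has an elbow at three moments. Below it, the number of within-subject pairs does not enter the rate. Above it, a third sampling regime appears. On the circle the elbows are at $p=14/5$ and $p=18/5$, and our bounds match in the same sense, provided that $N\le n^{1/16}$ when $p>18/5$.

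For fixed $N$, Im and Jeon (2026) obtained the rate $n^{-1/(d+2)}$ from four moments. We show that it is attainable when $p>p_d$ and unattainable when $p<p_d$, where $p_1=18/5$ and $p_d=2+4/(d+2)$ for $d\ge2$. By contrast, estimators that are quadratic in the responses, including theirs, need four moments for this rate and $2d+4$ moments for its uniform counterpart.

## 1 Introduction

Functional principal component analysis starts from an estimate of the covariance function. When each subject is measured at finitely many random locations, this estimate is usually obtained by smoothing products of residuals from the same subject (Yao et al. (2005), Li and Hsing (2010), Zhang and Wang (2016)). Such products need not have finite variance unless the process has four moments. The covariance itself is defined as soon as there are two.

Smoothing theory has recently been extended to curved domains. Caponera et al. (2022) treated the sphere by Tikhonov regularization. Im and Jeon (2026) analyzed kernel smoothers on a general compact $d$-dimensional manifold. With $N$ observations on each of $n$ subjects, two derivatives and four moments, their $L^2$ error is of order
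$$n^{-1/2}+(nN^2)^{-1/(d+2)}.$$
For bounded $N$, they also obtained the uniform rate $(\log n/n)^{1/(d+2)}$ from $2d+4$ moments. In this paper, we ask how far these moment conditions can be weakened.

Several studies address optimality. Cai and Yuan (2010) worked in tensor-product spaces, and Gupta and Sriperumbudur (2026) under source conditions. Berger and Holzmann (2024) found optimal uniform rates on a common grid. Chang and Hu (2026) obtained sharp rates for bounded observations under mixed Sobolev or path conditions. Yan and Yao (2026) showed, under four moments, that the bivariate smoothing rate is minimax on an interval when smoothness is measured by Hilbert–Schmidt approximation error. We know of no minimax $L^2$ rate for this problem below four moments.

We prove upper and lower bounds under $p\in(2,4)$ moments, keeping the smoothness and sampling conditions of Im and Jeon (2026). For $d\ge2$ and $2<p<3$, the minimax rate is
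$$n^{-\frac{p-2}{p}}+(nN)^{-\frac{2(p-2)}{2p+d(p-2)}}.$$
For $d\ge2$ and $3<p<4$, it contains the further term
$$(nN^2)^{-\frac{2(d+2)(p-2)}{(d^2+8d+4)(p-2)+8}}.$$
Consequently, for fixed $N$, the rate of Im and Jeon (2026) is attainable with any $p>3$ on $\mathbb S^2$ and with $p=14/5$ on $\mathrm{SO}(3)$. Neither number can be lowered. We also prove that their two moment conditions are necessary, in the worst case, for every estimator that is quadratic in the responses. The improvement therefore requires a different kind of estimator.

Our estimator decomposes the products both by amplitude and by spatial scale. Clipping a response can destroy second-order smoothness, but it cannot enlarge mean-square increments. Each piece of the decomposition is therefore an inner product of short vectors, and this can be imposed as a convex constraint. In the lower bound, a rare group of large subjects carries correlations between two spatial scales, and a multiscale random field hides the finer one.

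Several ingredients are borrowed. Truncation and rare-event lower bounds are standard for heavy-tailed means (Bubeck et al. (2013), Devroye et al. (2016)), and they account for the term $n^{-(p-2)/p}$. Fan et al. (2021) combined truncation with low-rank estimation. Our constraint is a max-norm ball, analyzed through Grothendieck's inequality as in Srebro and Shraibman (2005), Cai and Zhou (2016) and Guédon and Vershynin (2016). Reade (1983) showed that positive definiteness strengthens the spectral effect of smoothness, and Koltchinskii and Rangel (2013) combined smoothness with low rank. One step of the lower bound adapts an argument for communication constraints (Barnes et al. (2020)).

Section 2 describes the model and the estimator, and Section 3 states the results. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Problem setting

Let $\mathcal M$ be a compact connected Riemannian manifold without boundary, with dimension $d\ge1$ and volume measure $V$. Let $X_1,\dots,X_n$ be independent copies of a jointly measurable real process $X$ on $\mathcal M$, with mean $\mu$ and covariance $C$. The data are the locations $s_{i\nu}\in\mathcal M$ and the responses
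$$Y_{i\nu}=X_i(s_{i\nu})+\epsilon_{i\nu},\qquad 1\le i\le n,\quad 1\le\nu\le N,$$
where $N\ge2$ may depend on $n$. Errors are measured in $L^2(V\otimes V)$ unless stated otherwise.

For $2<p<4$, put $b:=(4-p)/(p-2)>0$ and
$$\kappa_0:=2+b=\frac p{p-2},\qquad \kappa_1:=2+b+\frac d2,$$
$$\kappa_2:=2+\frac d2+\frac{d+2b}{d+2},\qquad \kappa_3:=2+\frac{4(d+b)}{d+4}.$$
With $\kappa:=\max\{\kappa_1,\kappa_2,\kappa_3\}$, define
$$r_{n,N}:=\max\big\{n^{-1/\kappa_0},\ (nN)^{-1/\kappa_1},\ (nN^2)^{-1/\kappa}\big\}.\tag{2.1}$$

### 2.2 Mathematical preliminaries

A dyadic cube of side $2^{-j}$ is said to have level $j$. On a unit cube of any dimension, let $P_j$ replace a function by its averages over the cubes of level $j$.

Fix $m\ge1$, and let $G$ be constant on the cubes of level $m$. On each cube of level $m-1$, let $\mathcal RG$ be the least-squares affine fit to the values of $G$ at the centers of its children. The map $\mathcal R$ is linear, and $\mathcal RP_m$ reproduces affine functions. Scaling and Taylor's theorem give, for $H\in C^2$ and uniformly in $m$,
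$$\|\mathcal RG\|_2\lesssim\|G\|_2,\qquad \|\mathcal RP_mH-H\|_2\lesssim4^{-m}\|H\|_{C^2}.\tag{2.2}$$

Write $Q:=[0,1]^d$. Let $\mathcal K_{jk}$ be the set of kernels $\langle a(x),a'(y)\rangle$ on $Q\times Q$, where $a$ and $a'$ take values in the unit ball of a Hilbert space and are constant on the cubes of levels $j$ and $k$, respectively. Primes never denote derivatives. As a set of matrices, $\mathcal K_{jk}$ is the unit ball of the max-norm, so it is compact, convex and symmetric.

Grothendieck's inequality (see Pisier (2012)) states that, for every $W\in L^2(Q\times Q)$,
$$\sup_{G\in\mathcal K_{jk}}\langle W,G\rangle\le2\|W\|_\square,\qquad \|W\|_\square:=\max_{\phi,\phi'}\langle W,\phi\otimes\phi'\rangle.\tag{2.3}$$
The maximum is over $\{-1,1\}$-valued functions $\phi$ and $\phi'$ that are constant on the cubes of levels $j$ and $k$, respectively.

### 2.3 Estimation of the covariance function

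Cover $\mathcal M$ by the images of finitely many smooth embeddings of $Q$, and fix two of these, $\chi$ and $\chi'$. Let $\varrho$ be the density of the locations in the coordinates $\chi$, and put $h:=\varrho\cdot(\mu\circ\chi)$. Define $\varrho'$ and $h'$ from $\chi'$ in the same way, and let
$$H(x,y):=\varrho(x)\varrho'(y)\,\mathrm E\{X(\chi x)X(\chi'y)\}.$$
Then
$$C(\chi x,\chi'y)=\frac{H(x,y)-h(x)h'(y)}{\varrho(x)\varrho'(y)}.\tag{2.4}$$

Let $m$ be the largest integer with $4^{-m}\ge r_{n,N}$. If $s\in\chi(I)$ for a cube $I$ of level $m$, let $e(s):=2^{md}\mathbf 1_I\in L^2(Q)$. Put $e(s):=0$ if $s\notin\chi(Q)$, and define $e'(s)$ from $\chi'$.

We first separate amplitudes. For $0\le\ell\le m$, let $\tau_\ell:=4^{\ell/(p-2)}$, and let $\tau_{-1}:=0$. Let $T_\ell$ clip a real number to $[-\tau_\ell,\tau_\ell]$. The two *layers of index $\ell$* are the pairs of functions
$$(g,g')=(T_\ell-T_{\ell-1},\,T_\ell)\quad\text{and}\quad(g,g')=(T_{\ell-1},\,T_\ell-T_{\ell-1}).$$
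The sum of $g(y)g'(y')$ over all layers telescopes to $T_m(y)T_m(y')$. For each layer, with $M:=\lfloor N/2\rfloor$, define
$$A_i:=\frac1M\sum_{\nu=1}^Mg(Y_{i\nu})e(s_{i\nu}),\qquad B_i:=\frac1M\sum_{\nu=M+1}^{2M}g'(Y_{i\nu})e'(s_{i\nu}),\qquad \hat F:=\frac1n\sum_{i=1}^nA_i\otimes B_i.$$

We next separate spatial scales. Within a layer of index $\ell$, set $\Delta_\ell:=P_\ell$ and $\Delta_j:=P_j-P_{j-1}$ for $\ell<j\le m$. These are mutually orthogonal projections with sum $P_m$. For a kernel $G$, write $G_{jk}:=(\Delta_j\otimes\Delta_k)G$. Let $\tilde F_{jk}$ be the $L^2$ projection of $\hat F_{jk}$ onto
$$\big(c_02^{-j-k}\mathcal K_{jk}\big)\cap\operatorname{range}(\Delta_j\otimes\Delta_k),\tag{2.5}$$
where $c_0$ is a sufficiently large constant. This projection is a semidefinite program. Define
$$\hat H:=\mathcal R\Big(\sum_{\text{layers}}\ \sum_{j,k=\ell}^m\tilde F_{jk}\Big),$$
$$\hat\varrho:=\mathcal R\Big(\frac1{nN}\sum_{i,\nu}e(s_{i\nu})\Big),\qquad \hat h:=\mathcal R\Big(\frac1{nN}\sum_{i,\nu}Y_{i\nu}e(s_{i\nu})\Big),$$
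and similarly $\hat\varrho'$ and $\hat h'$.

Clip $\hat H,\hat h,\hat h'$ to $[-c_0,c_0]$ and $\hat\varrho,\hat\varrho'$ to $[1/c_0,c_0]$, and substitute them into (2.4). At each point of $\mathcal M\times\mathcal M$, use the first pair of embeddings that covers it. This defines $\hat C$.

## 3 Asymptotic theory

### 3.1 Assumptions

Fix positive constants with $c_f\le1/V(\mathcal M)\le L$. The norm $\|\cdot\|_{C^2}$ is the largest supremum norm of a function and its first two covariant derivatives.

**Assumption 3.1.** The processes, locations and errors are mutually independent. The errors are i.i.d. and centered. The locations are i.i.d., and their density $f$ with respect to $V$ satisfies $f\ge c_f$ and $\|f\|_{C^2}\le L$.

**Assumption 3.2.** The quantities $\|\mu\|_{C^2}$, $\|C\|_{C^2}$, $\mathrm E\sup_s|X(s)|^p$ and $\mathrm E|\epsilon_{11}|^p$ are at most $L$.

Let $\mathcal P_p$ be the class of models satisfying both assumptions. For $p=4$, these are Assumptions 3.1 and 3.2 of Im and Jeon (2026) with explicit constants.

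The constant $c_0$, the constants denoted by $c$ or implied by $\lesssim$, and the meaning of "large $n$" depend only on $(\mathcal M,p,L,c_f)$. In statements with fixed $N$, they may also depend on $N$.

### 3.2 Rates of convergence

Direct calculation gives
$$\kappa_2-\kappa_1=\frac{d(1-b)}{d+2},\qquad \kappa_3-\kappa_1=\frac{d(4-d-2b)}{2(d+4)},\qquad \kappa_2-\kappa_3=\frac{d(d^2-4b)}{2(d+2)(d+4)}.\tag{3.1}$$
Hence $\kappa$ takes the following values.

| $\kappa$ | $d=1$ | $d\ge2$ |
|---|---|---|
| $\kappa_1$ | $2<p\le14/5$ | $2<p\le3$ |
| $\kappa_3$ | $14/5\le p\le18/5$ | not needed |
| $\kappa_2$ | $18/5\le p<4$ | $3\le p<4$ |

Call $p$ *critical* if $d\ge2$ and $p=3$, or if $d=1$ and $p\in\{14/5,18/5\}$. For every other $p$, exactly one of $\kappa_1,\kappa_2,\kappa_3$ equals $\kappa$.

**Theorem 3.1.** *Let $2<p<4$. If $p$ is not critical, then for large $n$ and all $N\ge2$,*
$$\sup_{\mathcal P_p}\mathrm E\|\hat C-C\|_2\lesssim r_{n,N}.$$
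*If $p$ is critical, the bound holds with an additional factor $(\log n)^2$.*

**Theorem 3.2.** *Let $2<p<4$ and $N\ge2$. If $d=1$ and $p>18/5$, assume also that $N\le n^{1/16}$. There is $c>0$ such that, for large $n$, every estimator $\check C$ satisfies*
$$\sup_{\mathcal P_p}\mathbb P\big(\|\check C-C\|_2\ge c\,r_{n,N}\big)\ge\frac18.$$
*This remains true if $\mu=0$ and if $f$ and the error law are any fixed admissible choices, including zero errors.*

**Remark 3.1.** The first term in (2.1) dominates exactly when $N\ge n^{d(p-2)/(2p)}$. This replaces the dense-sampling threshold $n^{d/4}$ of Im and Jeon (2026). If $\kappa=\kappa_1$, the third term never dominates, so the rate involves the $nN$ observations but not the $nN^2$ pairs. If $\kappa>\kappa_1$, the third term dominates up to $N=n^{(\kappa-\kappa_1)/(2\kappa_1-\kappa)}$, and (2.1) has three regimes.

**Remark 3.2.** The exponents come from different least favorable models. In each, only a small fraction of subjects is nonzero. For $\kappa_0$ and $\kappa_1$, these subjects share one oscillating shape. For $\kappa_3$, they carry many weak correlations between two regions at a common scale. For $\kappa_2$, the correlations join a coarse scale to a much finer one.

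**Remark 3.3.** Symmetrizing $\hat C$ and discarding its negative eigenvalues cannot increase its $L^2$ error. The perturbation inequalities used in Theorem 3.3 of Im and Jeon (2026) then transfer Theorem 3.1 to the eigenvalues and, under an eigengap condition, to the eigenfunctions. We claim no optimality for these targets.

**Remark 3.4.** Two gaps remain. We do not know whether a logarithm is needed at the critical values. On the circle with $p>18/5$ and $N>n^{1/16}$, we claim necessity only for the first two terms of (2.1). Note also that the tuning of $\hat C$ uses $p$, $L$ and $c_f$.

### 3.3 Case of fixed observation counts

For fixed $N$, we have $r_{n,N}\asymp n^{-1/\kappa}$, and Theorem 3.2 applies in every dimension. On $\mathbb S^2$, for example, $1/\kappa$ equals $(p-2)/(2p-2)$ for $p\le3$ and $(p-2)/(3p-5)$ for $p\ge3$. Define
$$p_1:=\frac{18}5,\qquad p_d:=2+\frac4{d+2}\quad(d\ge2).$$

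**Corollary 3.1.** *Fix $N\ge2$ and $2<p<4$. If $p>p_d$, the worst-case risk of $\hat C$ over $\mathcal P_p$ is smaller than $n^{-1/(d+2)}$ by a power of $n$. If $p<p_d$, no estimator has $L^2$ error $O_p(n^{-1/(d+2)})$ uniformly over $\mathcal P_p$. If $p=p_d$, then $\hat C$ attains this rate for $d\ge3$, and attains it up to a factor $(\log n)^2$ for $d\le2$.*

This does not conflict with the lower bound of Yan and Yao (2026). Their approximation class does not force the process to be Lipschitz in mean square, whereas a bound on $\|C\|_{C^2}$ does.

We now turn to conventional smoothers. Call an estimator *quadratic* if
$$\check C(s,t)=\sum_{i,\nu}\sum_{i',\nu'}w_{i\nu,i'\nu'}(s,t)\,Y_{i\nu}Y_{i'\nu'},$$
where the bounded functions $w_{i\nu,i'\nu'}$ may depend on all locations but not on the responses. The estimator of Im and Jeon (2026), including its mean correction and with $0/0:=0$, is quadratic for any kernel, weights and bandwidths chosen without the responses. So are its local polynomial and Tikhonov analogues.

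**Theorem 3.3.** *Fix $N\ge2$ and any $p>2$. There is $c>0$ such that, for large $n$, every quadratic estimator satisfies*
$$\sup_{\mathcal P_p}\mathbb P\Big(\|\check C-C\|_2\ge c\,n^{-\frac{2(p-2)}{p(d+2)}}\Big)\ge c,\qquad \sup_{\mathcal P_p}\mathbb P\Big(\|\check C-C\|_\infty\ge c\,n^{-\frac{p-2}{p(d+1)}}\Big)\ge c.$$

The first exponent is below $1/(d+2)$ exactly when $p<4$, and the second exactly when $p<2d+4$. Thus no quadratic estimator attains the sparse rates of Im and Jeon (2026) uniformly over $\mathcal P_p$ with fewer moments than they assume. In particular, the condition $\beta\ge d+2$ in their Remark 3.3, where $p=2\beta$, is necessary in this sense. Since $\kappa<\kappa_0(d+2)/2$, quadratic estimators also miss the minimax $L^2$ rate by a power of $n$ for every $2<p<4$.

# Supplementary Material

## A Proofs for the upper bound

### A.1 Lemmas for the upper bound

The definition of $m$ gives $4^{-m}<4r_{n,N}$ and
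$$n\ge4^{\kappa_0m},\qquad nN\ge4^{\kappa_1m},\qquad nN^2\ge4^{\kappa m}.\tag{A.1}$$
In particular, $1\le m\lesssim\log n$ for large $n$. The functions $\varrho,\varrho',h,h',H$ have bounded $C^2$ norms, and $\varrho,\varrho'\gtrsim1$.

Fix a layer $(g,g')$ of index $\ell$. Both functions are 1-Lipschitz, vanish at zero and are bounded by $\tau_\ell$. One of them vanishes on $[-\tau_{\ell-1},\tau_{\ell-1}]$.

Let $\epsilon,\epsilon'$ be independent errors, independent of $X$. Put $\Xi:=\|X\|_\infty+|\epsilon|+|\epsilon'|$ and $\mathcal E:=\{\Xi>\tau_{\ell-1}\}$. Markov's inequality and the definition of $\tau_\ell$ give
$$\mathbb P(\mathcal E)\lesssim\tau_\ell^{-p},\qquad \tau_\ell^{2-p}=4^{-\ell},\qquad \tau_\ell^{4-p}=4^{b\ell}.\tag{A.2}$$
For $\ell=0$, the first bound is trivial. It follows that, uniformly in $t\ge2$,
$$\mathrm E|g(Y_{11})g'(Y_{12})|^t\lesssim\tau_\ell^{2t-p}.\tag{A.3}$$

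Define
$$U(x):=\varrho(x)g\{X(\chi x)+\epsilon\},\qquad U'(y):=\varrho'(y)g'\{X(\chi'y)+\epsilon'\},\qquad F:=\mathrm E(U\otimes U').$$
Since $A_i$ and $B_i$ are independent given $X_i$, we have $\mathrm E\hat F=(P_m\otimes P_m)F$.

**Lemma A.1.** *If $c_0$ is large enough, then $F_{jk}$ belongs to the set (2.5) for all $\ell\le j,k\le m$.*

*Proof.* The variance of $X(\chi x)-X(\chi z)$ is a mixed second difference of $C$ in coordinates, so it is $O(|x-z|^2)$. The functions $\mu\circ\chi$, $\varrho$ and $g$ are Lipschitz, and $|g(y)|\le|y|$. Hence
$$\mathrm E|U(x)-U(z)|^2\lesssim|x-z|^2.$$
For $j>\ell$, the value $\Delta_jU(x)$ is an average of increments of $U$ within a cube of level $j-1$. Therefore $\mathrm E|\Delta_jU(x)|^2\lesssim4^{-j}$. For $j=\ell$, we use $|P_\ell U|\lesssim\tau_\ell$ and (A.2) to get $\mathrm E\{\mathbf 1_{\mathcal E}|\Delta_\ell U(x)|^2\}\lesssim4^{-\ell}$. The same bounds hold for $U'$.

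The product $U\otimes U'$ vanishes outside $\mathcal E$, so
$$F_{jk}(x,y)=\big\langle\mathbf 1_{\mathcal E}\Delta_jU(x),\ \mathbf 1_{\mathcal E}\Delta_kU'(y)\big\rangle_{L^2(\mathbb P)}.$$
The two vectors have norms $O(2^{-j})$ and $O(2^{-k})$, and they are constant on the cubes of levels $j$ and $k$. ∎

Let $\bar A_i:=\mathrm E(A_i\mid X_i)$ and $\bar B_i:=\mathrm E(B_i\mid X_i)$. Define
$$W:=\frac1n\sum_{i=1}^n(A_i-\bar A_i)\otimes(B_i-\bar B_i),\qquad S:=\hat F-\mathrm E\hat F-W.$$

**Lemma A.2.** *For $\ell\le j,k\le m$, with $K:=2^{d\max\{j,k\}}$,*
$$\mathrm E\|S\|_2^2\lesssim4^{b\ell}\Big(\frac1n+\frac{2^{md}}{nN}\Big),\qquad \mathrm E\|W_{jk}\|_2^2\lesssim\frac{4^{b\ell}2^{(j+k)d}}{nN^2},$$
$$\mathrm E\|W_{jk}\|_\square\lesssim2^{b\ell}\Big(\frac K{nN^2}\Big)^{1/2}+\frac{\tau_\ell^2K}{nN}.$$

*Proof.* Put $\gamma:=\mathrm E\{g(Y_{11})^2\mid X_1\}$ and $\gamma':=\mathrm E\{g'(Y_{12})^2\mid X_1\}$. By conditional independence and (A.3), $\mathrm E(\gamma\gamma')\lesssim4^{b\ell}$.

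Jensen's inequality and the boundedness of $\varrho$ give $\|\bar A_1\|_2^2\lesssim\gamma$. Since $\|e(s)\|_2^2\le2^{md}$ and $\|\Delta_je(s)\|_2^2\le2^{jd}$,
$$\mathrm E(\|A_1-\bar A_1\|_2^2\mid X_1)\le\frac{2^{md}\gamma}M,\qquad \mathrm E(\|\Delta_j(A_1-\bar A_1)\|_2^2\mid X_1)\le\frac{2^{jd}\gamma}M.$$
The analogous bounds hold for $B_1$.

Both $S$ and $W$ are averages of $n$ independent centered terms. A term of $S$ is the centered version of
$$\bar A_i\otimes\bar B_i+(A_i-\bar A_i)\otimes\bar B_i+\bar A_i\otimes(B_i-\bar B_i).$$
The first two claims now follow from conditional independence.

For the third claim, fix $\phi,\phi'$ as in (2.3). Then $\langle W_{jk},\phi\otimes\phi'\rangle$ is the average of the independent centered variables
$$\zeta_i:=\langle A_i-\bar A_i,\Delta_j\phi\rangle\,\langle B_i-\bar B_i,\Delta_k\phi'\rangle.$$
For i.i.d. variables $Z_\nu$ and integers $t\ge2$, symmetrization, Khintchine's inequality and Jensen's inequality give
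$$\mathrm E\Big|\frac1M\sum_{\nu=1}^M(Z_\nu-\mathrm EZ_\nu)\Big|^t\le\Big(\frac{4t}M\Big)^{t/2}\mathrm E|Z_1|^t.$$
Apply this to both factors of $\zeta_i$, conditionally on $X_i$, using $|\langle e(s),\Delta_j\phi\rangle|\le2$. By (A.3) and $t^t\le3^tt!$,
$$\mathrm E|\zeta_i|^t\lesssim t!\,(48\tau_\ell^2/M)^t\,\tau_\ell^{-p}.$$

Thus $\mathrm E|\zeta_i|^t\le t!\,\sigma^2B^{t-2}/2$ with $\sigma\lesssim2^{b\ell}/N$ and $B\lesssim\tau_\ell^2/N$. Under this condition, the expected maximum of $R$ such averages is at most
$$\sigma\sqrt{2\log R/n}+B\log R/n$$
(Boucheron et al. (2013), Theorem 2.10 and Corollary 2.6). There are at most $R=4^K$ pairs $(\phi,\phi')$, which proves the claim. ∎

On the triangle $\mathcal T:=\{(x,y):0\le x\le y\le1\}$, define $\Lambda:=\min\{\Lambda_1,\Lambda_2\}$, where
$$\Lambda_1(x,y):=(d+2b)x+dy+4-2\kappa,$$
$$\Lambda_2(x,y):=2(b-1)x+(d-2)y+8-2\kappa.$$

**Lemma A.3.** *We have $\Lambda\le0$ on $\mathcal T$. The sum*
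$$\Sigma_m:=\sum_{0\le j\le k\le m}2^{m\Lambda(j/m,k/m)/4}$$
*is $O(m^2)$, and it is $O(1)$ if $p$ is not critical.*

*Proof.* The line $(d+2)x+2y=4$ divides $\mathcal T$ into two polygons, and $\Lambda$ is affine on each. Their vertices are $(0,0)$, $(0,1)$ and
$$z_1=(1,1),\qquad z_2=\Big(\frac2{d+2},1\Big),\qquad z_3=\Big(\frac4{d+4},\frac4{d+4}\Big).$$
Substitution gives $\Lambda(z_i)=2(\kappa_i-\kappa)\le0$ for $i=1,2,3$. The values at $(0,0)$ and $(0,1)$ are strictly smaller than $\Lambda(z_2)$. Hence $\Lambda\le0$ and $\Sigma_m=O(m^2)$.

If $p$ is not critical, $\Lambda$ vanishes at exactly one vertex $z_*$. Writing a point $z$ as a convex combination of the vertices of its polygon gives $\Lambda(z)\le-c|z-z_*|$. Therefore
$$\Sigma_m\le\sum_{z\in\mathbb Z^2}2^{-c|z-mz_*|/4}=O(1).\qquad∎$$

### A.2 Proof of Theorem 3.1

Fix a layer, and let $D_{jk}:=\tilde F_{jk}-F_{jk}$. By Lemma A.1 and the variational inequality for convex projections,
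$$\|D_{jk}\|_2^2\le\langle S_{jk}+W_{jk},D_{jk}\rangle,\qquad D_{jk}\in2c_02^{-j-k}\mathcal K_{jk}.$$
Bound the term involving $W_{jk}$ either by the Cauchy–Schwarz inequality or by (2.3). This gives
$$\|D_{jk}\|_2^2\lesssim\|S_{jk}\|_2^2+\min\big\{\|W_{jk}\|_2^2,\ 2^{-j-k}\|W_{jk}\|_\square\big\}.\tag{A.4}$$

We take expectations, apply Lemma A.2 and sum over $\ell\le j,k\le m$. Note that $\sum_{j,k}\|S_{jk}\|_2^2=\|S\|_2^2$ and $\sum_{j,k\ge\ell}2^{-j-k}\tau_\ell^2\lesssim4^{b\ell}$. So the terms $S_{jk}$ and the last term of Lemma A.2 together contribute at most a constant times
$$4^{b\ell}\Big(\frac1n+\frac{2^{md}}{nN}\Big)\le2\cdot16^{-m}\,4^{-b(m-\ell)},$$
where we used (A.1).

The remaining bounds are symmetric in $j$ and $k$, so suppose that $j\le k$. By (A.1),
$$\frac{4^{b\ell}2^{(j+k)d}}{nN^2}\le16^{-m}\,4^{-b(j-\ell)}\,2^{m\Lambda_1(j/m,k/m)},$$
$$2^{-j-k}2^{b\ell}\Big(\frac{2^{kd}}{nN^2}\Big)^{1/2}\le16^{-m}\,2^{-b(j-\ell)}\,2^{m\Lambda_2(j/m,k/m)/2}.$$
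Since $\Lambda\le0$, the smaller of these is at most $16^{-m}2^{-b(j-\ell)}2^{m\Lambda(j/m,k/m)/2}$.

The $D_{jk}$ within a layer are orthogonal. Jensen's inequality and subadditivity of the square root therefore yield
$$\mathrm E\Big\|\sum_{j,k}D_{jk}\Big\|_2\lesssim4^{-m}\Big\{2^{-b(m-\ell)}+\sum_{\ell\le j\le k\le m}2^{-b(j-\ell)/2}\,2^{m\Lambda(j/m,k/m)/4}\Big\}.$$
As $b>0$, the sum of these bounds over all layers is $O\{4^{-m}(1+\Sigma_m)\}$.

The sum of $F(x,y)$ over all layers is
$$\varrho(x)\varrho'(y)\,\mathrm E\big[T_m\{X(\chi x)+\epsilon\}\,T_m\{X(\chi'y)+\epsilon'\}\big].$$
It differs from $H(x,y)$ by at most a constant times $\mathrm E(\Xi^2\mathbf 1\{\Xi>\tau_m\})\lesssim\tau_m^{2-p}=4^{-m}$. By (2.2),
$$\mathrm E\|\hat H-H\|_2\lesssim4^{-m}(1+\Sigma_m).$$

The averages defining $\hat\varrho$ and $\hat h$ have means $P_m\varrho$ and $P_mh$. Conditioning on the $X_i$ shows that their integrated variances are $O\{n^{-1}+2^{md}/(nN)\}$, which is $O(16^{-m})$ by (A.1). So their expected $L^2$ errors after reconstruction are $O(4^{-m})$, and likewise for $\hat\varrho'$ and $\hat h'$.

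For large $c_0$, clipping increases none of these errors, and (2.4) is Lipschitz in its five arguments on the clipped ranges. In each of the finitely many coordinate systems, $V$ is comparable to Lebesgue measure. Hence
$$\mathrm E\|\hat C-C\|_2\lesssim r_{n,N}(1+\Sigma_m),$$
and Lemma A.3 completes the proof. ∎

## B Proofs for the lower bound

### B.1 Lemmas for the lower bound

Fix an admissible density $f$ and an admissible error law. Let $d_H^2(P,P'):=\int(\sqrt{dP}-\sqrt{dP'})^2$. For sign vectors $\theta,\theta'\in\{-1,1\}^{\mathcal A}$, let $\operatorname{ham}(\theta,\theta')$ be the fraction of coordinates in which they differ. Let $\theta^a$ be $\theta$ with coordinate $a$ reversed. We use an averaged form of Assouad's lemma (cf. Tsybakov (2009)).

**Lemma B.1.** *Let $P_\theta$ be the law of one subject's data in a model with covariance $C_\theta$. Suppose that, for all $\theta$ and $\theta'$,*
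$$\|C_\theta-C_{\theta'}\|_2^2\ge\delta^2\operatorname{ham}(\theta,\theta'),\qquad \frac n{|\mathcal A|}\sum_{a\in\mathcal A}d_H^2(P_\theta,P_{\theta^a})\le\frac14.$$
*Then every estimator satisfies $\mathbb P_\theta(\|\check C-C_\theta\|_2\ge\delta/6)\ge1/8$ for some $\theta$.*

*Proof.* Total variation is at most $d_H$, and $d_H^2$ is subadditive over products. So the total variation between $P_\theta^{\otimes n}$ and $P_{\theta^a}^{\otimes n}$ is at most $1/2$ on average over $a$.

Draw $\theta$ uniformly, and let $\check\theta$ minimize $\|\check C-C_{\check\theta}\|_2$. The two-point testing bound in each coordinate gives $\mathrm E\operatorname{ham}(\check\theta,\theta)\ge1/4$. Hence $\operatorname{ham}(\check\theta,\theta)\ge1/8$ with probability at least $1/8$. Finally, $\|\check C-C_\theta\|_2\ge\|C_{\check\theta}-C_\theta\|_2/2$. ∎

We say that *$\delta$ is a lower bound* if every estimator has error at least $c\delta$, with probability at least $1/8$, in some model of $\mathcal P_p$ with $\mu=0$ and the fixed density and error law.

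We work in one chart whose coordinate domain contains $[0,5]^d$, and extend functions by zero. On this cube, $V$ and the design law are comparable to Lebesgue measure. Put $Q':=[3,4]^d$. Fix a nonzero smooth function $0\le\psi\le1$ supported in the interior of $Q$, and let $\psi_I$ be its rescaled copy on a dyadic cube $I$.

Suppose that $Z$ is a centered process with $\|Z\|_\infty\lesssim u\le1$ whose covariance has $C^2$ norm $O(1)$. Define
$$X:=c_1\alpha^{-1/2}\,\Theta Z,\qquad \alpha:=u^{2\kappa_0},\qquad \Theta\sim\operatorname{Bernoulli}(\alpha),\tag{B.1}$$
with $\Theta$ independent of $Z$. The covariance of $X$ is $c_1^2$ times that of $Z$, and
$$\mathrm E\|X\|_\infty^p\lesssim c_1^p\alpha^{1-p/2}u^p=c_1^p.$$
So $X$ satisfies Assumption 3.2 for a small constant $c_1$.

**Lemma B.2.** *For large $n$, $\max\{n^{-1/\kappa_0},(nN)^{-1/\kappa_1}\}$ is a lower bound.*

*Proof.* Let $u=2^{-k}$, and let $J$ range over the cubes of level $k$ in $Q'$. Use (B.1) with
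$$Z=u\,\xi\Big(\psi_Q+\sum_J\theta_J\psi_J\Big),$$
where $\xi$ is a fair sign. Its covariance has $C^2$ norm $O(1)$. Restricting to $Q\times Q'$ gives $\|C_\theta-C_{\theta'}\|_2^2\gtrsim u^4\operatorname{ham}(\theta,\theta')$.

Reversing $\theta_J$ changes a subject's data only if $\Theta=1$ and a location falls in $J$. Therefore
$$n\,d_H^2(P_\theta,P_{\theta^J})\lesssim nu^{2\kappa_0}\min\{1,Nu^d\}=\min\{nu^{2\kappa_0},\ nNu^{2\kappa_1}\}.$$
Take $u^2$ comparable to a sufficiently small multiple of the stated maximum, and apply Lemma B.1. ∎

The next lemma contains the main construction.

**Lemma B.3.** *Let $0\le j\le k$, $u=2^{-j}$ and $v=2^{-k}$, with $u^{d+2}\le4v^2$. Suppose that either $j=k$ or*
$$N\sum_{t=j}^k2^{(2-d)t}(1+t-j)^2\le4^j.\tag{B.2}$$
*If $nN^2u^{2d+2b+2}v^{d+2}$ is below a sufficiently small constant, then $u^{1+d/2}v$ is a lower bound.*

*Proof.* **Construction.** Let $I$ range over the $R:=u^{-d}$ cubes of level $j$ in $Q$, and let $J$ range over the cubes of level $k$ in $Q'$. The parameter is a sign matrix $\theta=(\theta_{IJ})$.

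Let $\xi=(\xi_I)$ consist of independent fair signs. Given $\xi$, draw independent signs $\eta_J$ with
$$\mathrm E(\eta_J\mid\xi)=\tfrac12\sin\Phi_J,\qquad \Phi_J:=R^{-1/2}\sum_I\theta_{IJ}\xi_I.$$
Then $\mathrm E\eta_J=0$, and the addition formula for the sine gives
$$\mathrm E(\xi_I\eta_J)=\rho\,\theta_{IJ},\qquad \rho:=\tfrac12\sin(R^{-1/2})\cos^{R-1}(R^{-1/2})\asymp u^{d/2}.$$

For a dyadic cube $G\subset Q'$, let $\omega_G$ be the rescaled copy of a fixed smooth function that equals one on $G$ and is supported in the concentric triple $3G$. Let the $\zeta_G$ be i.i.d. and independent of $(\xi,\eta)$. Their density is a fixed symmetric density on $[-1,1]$ whose square root is Lipschitz on $\mathbb R$. With $w_t:=2^{-t}/(1+t-j)$, set
$$Z:=u\sum_I\xi_I\psi_I+v\sum_J\eta_J\psi_J+\sum_{t=j}^kw_t\sum_{G\text{ of level }t}\zeta_G\,\omega_G.$$

The supports within each level have bounded overlap, so $\|Z\|_\infty\lesssim u$. The covariances of the first and second sums each have $C^2$ norm $O(1)$, because the bumps have disjoint supports. Their cross-covariance has norm $O(uv\rho\,v^{-2})=O(u^{1+d/2}/v)=O(1)$. The third sum is independent of the others, and its covariance has norm $O(\sum_t4^tw_t^2)=O(1)$. Thus (B.1) defines a model in $\mathcal P_p$.

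On $Q\times Q'$, we have $C_\theta=c_1^2uv\rho\sum_{I,J}\theta_{IJ}\psi_I\otimes\psi_J$. Hence
$$\|C_\theta-C_{\theta'}\|_2^2\gtrsim u^{d+2}v^2\operatorname{ham}(\theta,\theta').\tag{B.3}$$

**Information about one column.** Fix $\theta$ and $J$. Revealing $\Theta$ and removing the errors can only increase Hellinger distances, and a subject with $\Theta=0$ contributes nothing. Condition on $\Theta=1$ and on the locations $s_1,\dots,s_N$.

We also reveal the list $O$ of those signs $\xi_I$ and $\eta_{J'}$, $J'\ne J$, whose cubes contain a location. This list takes at most $2^N$ values. The joint law of $(\xi,O)$ does not depend on column $J$ of $\theta$.

Given $O$ and $\eta_J=\pm1$, the vector $(Z(s_\nu))_{\nu\le N}$ has a law $\Pi_\pm$ that is free of $\theta$. Changing $O$ translates both laws by the same vector. So $\beta_J:=d_H^2(\Pi_+,\Pi_-)$ depends only on the locations.

Given $O$ alone, the law of this vector is
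$$\frac{1+\lambda}2\,\Pi_++\frac{1-\lambda}2\,\Pi_-,\qquad \lambda:=\tfrac12\mathrm E(\sin\Phi_J\mid O)\in[-\tfrac12,\tfrac12].$$
Let $\lambda_I$ be the value of $\lambda$ after reversing $\theta_{IJ}$, and let $\pi_\pm$ be densities of $\Pi_\pm$ with respect to a common measure. All mixture weights are at least $1/4$. The squared Hellinger distance between the two mixtures is therefore at most
$$\frac{(\lambda-\lambda_I)^2}2\int\frac{(\pi_+-\pi_-)^2}{\pi_++\pi_-}\le(\lambda-\lambda_I)^2\beta_J.$$

Put $z(O):=\mathrm E(\xi\cos\Phi_J\mid O)\in\mathbb R^R$. Taylor's theorem gives $|\lambda-\lambda_I|\le R^{-1/2}|z_I(O)|+R^{-1}$, so
$$\sum_I(\lambda-\lambda_I)^2\le\frac2R\big(|z(O)|^2+1\big).$$
For each value $o$, choose a unit vector $x_o$ with $|z(o)|=\langle z(o),x_o\rangle$. Each $\langle\xi,x_o\rangle$ is sub-Gaussian with variance proxy one. By conditional Jensen's inequality and the maximal inequality for at most $2^N$ such variables,
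$$\mathrm E|z(O)|^2\le\mathrm E\langle\xi,x_O\rangle^2\le\mathrm E\max_o\langle\xi,x_o\rangle^2\lesssim N.$$
Averaging over $\Theta$ and the locations, we obtain
$$\frac1R\sum_Id_H^2(P_\theta,P_{\theta^{IJ}})\lesssim\alpha\,\frac N{R^2}\,\mathrm E\beta_J.\tag{B.4}$$

**Visibility of one fine sign.** We claim that
$$\mathrm E\beta_J\lesssim Nv^{d+2}u^{-2}.\tag{B.5}$$
Always $\beta_J\le2$, and $\beta_J=0$ if no location lies in $J$. This proves (B.5) when $j=k$.

In general, let $J_t$ be the ancestor of $J$ at level $t$, for $j\le t\le k$. Suppose that $s_\nu\in J$ and that no other location lies in $3J_t$. Condition on all $\zeta_G$ except $\zeta_{J_t}$. Then $\zeta_{J_t}$ and $\eta_J$ affect only $Z(s_\nu)$, through
$$w_t\zeta_{J_t}+v\eta_J\psi_J(s_\nu).$$
Translating the density of $\zeta_{J_t}$ by $y$ moves it by $O(y^2)$ in squared Hellinger distance. By convexity of $d_H^2$, it follows that $\beta_J\lesssim v^2/w_t^2$.

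Let $\mathcal B_{\nu t}$ be the event that a location other than $s_\nu$ lies in $3J_t$. It is independent of $s_\nu$ and has probability $O(N2^{-td})$. Using the smallest $t$ for which it fails, if there is one, we get
$$\beta_J\lesssim\sum_{\nu=1}^N\mathbf 1\{s_\nu\in J\}\Big(\frac{v^2}{w_j^2}+\sum_{t=j+1}^k\frac{v^2}{w_t^2}\mathbf 1_{\mathcal B_{\nu,t-1}}+\mathbf 1_{\mathcal B_{\nu k}}\Big).$$
Consequently,
$$\mathrm E\beta_J\lesssim Nv^{d+2}\Big(4^j+N\sum_{t=j}^k2^{(2-d)t}(1+t-j)^2\Big),$$
and (B.2) gives (B.5).

**Conclusion.** By (B.4) and (B.5), the average of $n\,d_H^2(P_\theta,P_{\theta^{IJ}})$ over $(I,J)$ is at most a constant times
$$n\,u^{2\kappa_0}\cdot Nu^{2d}\cdot Nv^{d+2}u^{-2}=nN^2u^{2d+2b+2}v^{d+2}.$$
Lemma B.1 and (B.3) finish the proof. ∎

### B.2 Proof of Theorem 3.2

Write $r:=r_{n,N}$, and note that $r\le n^{-1/\kappa}\to0$. By Lemma B.2, we may assume that the third term of (2.1) is strictly the largest. Then $\kappa>\kappa_1$ and $nN^2=r^{-\kappa}$. Put $\delta:=c_2r$ for a small constant $c_2\le1$.

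Suppose that $\kappa=\kappa_3$. Let $u=v$ be $\delta^{2/(d+4)}$ rounded down to a power of two. Then $u^{1+d/2}v\asymp\delta$ and
$$nN^2u^{2d+2b+2}v^{d+2}\le nN^2\delta^{\kappa_3}=c_2^{\kappa}.$$
Lemma B.3 applies with $j=k$.

Suppose instead that $\kappa=\kappa_2>\kappa_3$. Let $u$ and $v$ be $\delta^{1/(d+2)}$ and $\delta^{1/2}$ rounded down to powers of two. Then $v\le u$, $u^{d+2}\le4v^2$ and $u^{1+d/2}v\asymp\delta$. Moreover,
$$nN^2u^{2d+2b+2}v^{d+2}\le nN^2\delta^{\kappa_2}=c_2^\kappa.$$
It remains to verify (B.2). Note that $k=O\{\log(1/r)\}$.

If $d\ge2$, the left side of (B.2) is at most $4^j(k+1)^3Nu^d$. Since $nN\ge r^{-\kappa_1}$, (3.1) gives
$$N\le r^{-(\kappa_2-\kappa_1)}=r^{-d(1-b)/(d+2)}.$$
Hence $Nu^d\le r^{db/(d+2)}$, and (B.2) holds for large $n$ because $b>0$.

If $d=1$, then $p>18/5$ and $\kappa_2<3$. The left side of (B.2) is at most
$$4^j(k+1)^3Nu^2/v\le2\cdot4^j(k+1)^3Nr^{1/6}.$$
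The assumption $N\le n^{1/16}$ gives $N\le(nN^2)^{1/18}=r^{-\kappa_2/18}$. As $\kappa_2/18<1/6$, (B.2) again holds for large $n$. ∎

### B.3 Proof of Corollary 3.1

Each $\kappa_i$ is strictly increasing in $b$, so $\kappa$ is strictly decreasing in $p$. For $d\ge2$, the value $p=p_d$ gives $b=d/2\ge1$ and $\kappa=\kappa_1=d+2$. For $d=1$, it gives $b=1/4$ and $\kappa=3$. The value $p_d$ is critical exactly when $d\le2$. Now apply Theorems 3.1 and 3.2 with $r_{n,N}\asymp n^{-1/\kappa}$. ∎

## C Proofs for quadratic estimators

### C.1 A lemma on random signs

**Lemma C.1.** *Let $F=F_0+\sum_IF_I\theta_I+\sum_{I<J}F_{IJ}\theta_I\theta_J$, where the $\theta_I$ are finitely many independent fair signs and the coefficients lie in a normed space.*

*(a) $\mathbb P(\|F\|\ge\|F_0\|)\ge1/324$.*

*(b) $\mathbb P(\|F\|\ge\max_{I<J}\|F_{IJ}\|)\ge1/4$.*

*(c) In a Hilbert space, $\mathbb P\big(\|F\|^2\ge\frac12\sum_{I<J}\|F_{IJ}\|^2\big)\ge1/324$.*

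*Proof.* Bonami's lemma states that $\mathrm EG^4\le81(\mathrm EG^2)^2$ for every real polynomial $G$ of degree at most two in independent fair signs (O'Donnell (2014), Chapter 9). If $G$ is centered and nonzero, the Cauchy–Schwarz and Hölder inequalities give
$$\mathbb P(G\ge0)\ge\frac{(\mathrm E|G|)^2}{4\,\mathrm EG^2}\ge\frac{(\mathrm EG^2)^2}{4\,\mathrm EG^4}\ge\frac1{324}.$$
Applying a norming functional of $F_0$ to $F-F_0$ proves (a).

For (b), take a maximizing pair and fix all other signs. Then $F_{IJ}$ is the average of $\theta_I\theta_JF$ over the four values of $(\theta_I,\theta_J)$, so one of these gives $\|F\|\ge\|F_{IJ}\|$.

For (c), apply Bonami's lemma to each coordinate in an orthonormal basis. Minkowski's inequality gives $\mathrm E\|F\|^4\le81(\mathrm E\|F\|^2)^2$. Since $\mathrm E\|F\|^2\ge\sum_{I<J}\|F_{IJ}\|^2$, the Paley–Zygmund inequality proves the claim. ∎

### C.2 Proof of Theorem 3.3

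Let $\|\cdot\|$ be either norm. Put $D:=d$ for the $L^2$ norm and $D:=2d$ for the uniform norm. Let $v$ be the largest power of two with
$$v^{D+2}\le c_2\,n^{-(p-2)/p},$$
where the small constant $c_2$ is chosen last. We show that the error is $\gtrsim v^2$ with probability bounded away from zero.

Let $I,J$ range over the dyadic cubes of side $v$ in $Q$. With the bumps of Section B.1, put
$$\psi_\theta:=\sum_I\theta_I\psi_I,\qquad \Psi_{IJ}:=\psi_I\otimes\psi_J+\psi_J\otimes\psi_I.$$
The number of pairs $I<J$ is of order $v^{-2d}$, and $\|\Psi_{IJ}\|\asymp v^{2d-D}$.

**Reduction.** Fix an admissible density and error law, and let $\mathcal S$ be the sigma-field generated by the locations and errors. Let $G_0$ be the value of $\check C$ when all $X_i$ vanish, and define
$$G_i(x):=\sum_{\nu,\nu'}w_{i\nu,i\nu'}\,x(s_{i\nu})x(s_{i\nu'}),\qquad \bar C:=G_0+\sum_{i=1}^nG_i(X_i).$$

Every process used below has the same law as its negative. We may therefore multiply the $X_i$ by independent fair signs. Then $\check C-C$ is a polynomial of degree at most two in these signs, with constant term $\bar C-C$. By Lemma C.1(a), it suffices to prove the bound for $\bar C$.

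Let $G_i^{IJ}$ be the coefficient of $\theta_I\theta_J$ in $G_i(\psi_\theta)$. Let $\mathcal G\in\mathcal S$ be the event that
$$\Big\|\sum_{i=1}^nG_i^{IJ}\Big\|\ge\tfrac12\|\Psi_{IJ}\|$$
for at least half of the pairs $I<J$.

**Case 1: $\mathbb P(\mathcal G)\le1/2$.** For each $\theta$, let $X$ be $c_1v\psi_\theta$ times a fair sign. This model is in $\mathcal P_p$ for small $c_1$. Given $\mathcal S$, the error $\bar C-C$ is a polynomial of degree at most two in $\theta$, and its coefficient of $\theta_I\theta_J$ is
$$c_1^2v^2\Big(\sum_{i=1}^nG_i^{IJ}-\Psi_{IJ}\Big).$$
Outside $\mathcal G$, at least half of these coefficients have norm at least $c_1^2v^2\|\Psi_{IJ}\|/2$.

Apply Lemma C.1(b) for the uniform norm and Lemma C.1(c) for the $L^2$ norm. Outside $\mathcal G$, we get $\|\bar C-C\|\ge c_3v^2$ for at least a fraction $1/324$ of all $\theta$, where $c_3>0$ does not depend on $c_2$. By Fubini's theorem, some fixed $\theta$ produces this error with probability at least $1/648$.

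**Case 2: $\mathbb P(\mathcal G)>1/2$.** The coefficient $G_i^{IJ}$ vanishes unless both cubes contain a location of subject $i$. So at most $N^2$ of them are nonzero for each $i$. With $a_i:=\max_{I<J}\|G_i^{IJ}\|$, it follows that, on $\mathcal G$,
$$\sum_{i=1}^na_i\ge N^{-2}\sum_{I<J}\Big\|\sum_{i=1}^nG_i^{IJ}\Big\|\gtrsim v^{-D}.\tag{C.1}$$

Let $T$ be uniform on $\{1,\dots,n\}$, let $\eta$ be a uniform sign vector, and let $\Theta$ be $\operatorname{Bernoulli}(1/2)$, all independent. Take
$$X:=\Theta X^\circ,\qquad X^\circ:=c_1n^{1/p}T^{-1/2}\psi_\eta.$$
Then $\mathrm E\|X\|_\infty^p\le c_1^p\sum_{t\ge1}t^{-p/2}$ and $\|C\|_{C^2}\lesssim v^{-2}n^{-(p-2)/p}\log n\to0$. This model is in $\mathcal P_p$ for small $c_1$ and large $n$.

Put $z_i:=c_1^2n^{2/p}a_i/(2c_3v^2)$. On $\mathcal G$, (C.1) gives
$$\sum_iz_i\gtrsim n^{2/p}v^{-D-2}\ge n/c_2.$$
Choose $c_2$ so that $\sum_iz_i\ge2n$ on $\mathcal G$. By Lemma C.1(b),
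$$\mathbb P\big(\|G_i(X_i^\circ)\|\ge2c_3v^2\mid\mathcal S\big)\ge\tfrac14\,\mathbb P(T\le z_i\mid\mathcal S)=\tfrac14\min\{1,\lfloor z_i\rfloor/n\}.$$
These events are independent given $\mathcal S$, and on $\mathcal G$ their probabilities sum to at least $1/4$. So one of them occurs with conditional probability at least $1-\exp(-1/4)$.

Condition also on $X_1^\circ,\dots,X_n^\circ$, and let $i$ be the first index for which the event occurs. Switching $\Theta_i$ changes $\bar C$ by at least $2c_3v^2$ in norm. Hence $\|\bar C-C\|\ge c_3v^2$ for at least one of its two equally likely values. Altogether, this error has probability at least $\{1-\exp(-1/4)\}/4$.

In both cases $v^2\asymp n^{-2(p-2)/\{p(D+2)\}}$. Taking $D=d$ and $D=2d$ proves the theorem. ∎
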